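# How Many Diagonal Scaling Matrices Does Weighted Hard Thresholding Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Every diagonal majorizer of the Hessian gives a necessary optimality condition for sparsity constrained least squares, and cyclic weighted hard thresholding enforces several of these conditions at once. We ask how many majorizers make the conditions sufficient for every $s$-sparse signal. For every $m\times n$ restricted isometry, $(n/s)^2$ majorizers suffice. If $m$ is within polylogarithmic factors of $s$, and $s$ is not too small, this number is also necessary up to such factors. For Gaussian matrices the answer is
$$1+\frac{n\sqrt s}{m^{3/2}}+\frac{n^2}{m^3}+\frac{n^2s^2}{m^4}$$
up to logarithmic factors, and it is $\Theta((n/m)^2)$ at the optimal sampling rate. The lower bounds allow the majorizers to depend arbitrarily on the matrix, and they extend to separable Bregman kernels on $\mathbb R^n$.

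## 1. Introduction

The basic task of compressed sensing is to find an $s$-sparse vector $x^*\in\mathbb R^n$ from $m$ measurements $b=Ax^*$. Hard thresholding methods approach it through the model
$$\min_x\ f(x)=\tfrac12\|Ax-b\|^2\qquad\text{s.t.}\quad \|x\|_0\le s. \tag{1.1}$$
Aktaş and Pınar [1] observed that each diagonal matrix $D\succeq A^TA$ yields its own thresholding step and its own necessary condition, called $D$-stationarity. Their Cyclic Iterative Weighted Hard Thresholding algorithm (CIWHT) runs through a dictionary of such matrices, so that one matrix can release an iterate at which another is stuck. Their experiments use three matrices, defined by semidefinite programs.

This paper asks how large the dictionary must be before there is nowhere left to get stuck. We write $N(A,s)$ for the least size of a dictionary for which, whatever $x^*$ is, the only common stationary point is $x^*$. We determine $N(A,s)$ up to logarithmic factors for restricted isometries with nearly the fewest possible rows, and for Gaussian matrices across sampling rates.

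### 1.1 Related Work

Beck and Eldar [3] introduced $L$-stationarity and coordinatewise optimality. They showed that exchanging two coordinates involves only a two-dimensional Lipschitz constant. The paper [1] extends stationarity to separable Bregman kernels and proves that limit points of CIWHT are stationary for the whole dictionary. It gives no recovery guarantee, and we know of no earlier bound on the dictionary size needed for one.

The closest recovery analysis is that of Cartis and Thompson [5], who rule out spurious fixed points for scalar step sizes. Lemma 3.2 is a two-scale version of that type of argument. Lower bounds for hard thresholding on specially constructed objectives appear in [2, 7].

Guarantees such as [4], and the recent ones for scaled gradients in [9], use steps that are justified by restricted isometry. If $D$ only has to dominate $A^TA$ on $2s$-sparse vectors, one matrix suffices for a good restricted isometry. That condition is NP-hard to check in general, as noted in [1, §5]. We study the checkable condition $D\succeq A^TA$ adopted there.

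Three borrowed ideas enter the proofs. Section 3.1 uses the partition theorem of Marcus, Spielman and Srivastava [8]. The last step of Section 4 is a weighted variant of the random-sign bound of Nelson, Nguyễn and Woodruff [10], which builds on Gluskin's argument. Section 5.1 places a disperser at every scale, as is done for depth-two superconcentrators [12].

### 1.2 Notation

The set of $s$-sparse vectors is $C_s$, and $2s\le n$. The columns $a_1,\dots,a_n$ of $A$ are nonzero, and $A_U$ consists of the columns indexed by $U$. Unmarked norms are Euclidean or spectral. We put $R=n/m$ and
$$\delta_k=\max_{|U|\le k}\|A_U^TA_U-\mathrm{Id}\|.$$
The letters $c$ and $C$ denote positive constants that may change from line to line.

### 1.3 Contributions and Organization of the Paper

- Section 2 describes the common stationary points of a dictionary through one number for each pair of coordinates.
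- Section 3 proves that $c(s/m)^6(n/s)^2\le N(A,s)\le(n/s)^2$ for every matrix with unit columns and $\delta_{2s}\le1/48$, provided $s\ge Cm^{6/7}$.
- Section 4 gives an auxiliary lower bound that holds for all matrices.
- Section 5 proves the Gaussian formula in the abstract. Its three nonconstant terms come from stationary points with $s$, about $\log n$, and one misplaced coordinate, respectively.

Appendix A shows that nonquadratic separable kernels give no advantage.

## 2. Preliminaries

**Definition 2.1.** A *diagonal scaling matrix* (DSM) is a diagonal matrix $D\succeq A^TA$. A point $x\in C_s$ is *$D$-stationary* if $y=x$ minimizes
$$\nabla f(x)^T(y-x)+\tfrac12(y-x)^TD(y-x)$$
over $C_s$. A *dictionary* $\mathcal D$ is a nonempty finite set of DSMs. It is *exact* if, for every $x^*\in C_s$, no other point is $D$-stationary for all $D\in\mathcal D$. The least size of an exact dictionary is $N(A,s)$, which is $\infty$ if none exists.

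For an invertible diagonal $\Lambda$, the substitution $A\mapsto A\Lambda$, $D\mapsto\Lambda D\Lambda$ preserves exactness. We may therefore normalize the columns. Given a dictionary, define
$$\sigma_{ij}=\max_{D\in\mathcal D}(D_{ii}D_{jj})^{-1/2},\qquad w_i=\sigma_{ii}.$$

**Lemma 2.2.** *If the columns have unit norm and $|\mathcal D|=N$, then $w_i\le1$, $\sigma_{ij}^2\le w_iw_j$, and*
$$\sum_iw_i\le Nm,\qquad \sum_{i,j}\sigma_{ij}^2\le Nm^2. \tag{2.1}$$

*Proof.* The matrix $D^{-1/2}A^TAD^{-1/2}\preceq\mathrm{Id}$ has rank at most $m$ and diagonal entries $1/D_{ii}$. Hence $1/D_{ii}\le1$ and $\sum_i1/D_{ii}\le m$. Bounding each maximum over $\mathcal D$ by the corresponding sum gives (2.1). ∎

**Definition 2.3.** A *trap of order $k\ge1$* consists of disjoint sets $I,J,K$ with $|I|=|J|=k$ and $|K|=s-k$, and a vector $v\ne0$ supported in their union, such that $g=A^TAv$ satisfies
$$g_{I\cup K}=0,\qquad \sigma_{il}|g_l|\le|v_i|\quad\text{for all }i\in I,\ l\notin I\cup K. \tag{2.2}$$

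Here $I$ holds the wrongly selected coordinates, $J$ the missed ones, and $K$ the correct ones.

**Lemma 2.4.** *A dictionary is exact if and only if it has no trap. In that case any $2s$ columns of $A$ are linearly independent.*

*Proof.* A nonzero $2s$-sparse null vector gives a trap of order $s$. It can also be written as $x-x^*$ with $x,x^*\in C_s$ and $\nabla f(x)=0$, so it rules out exactness. Suppose from now on that there is no such vector.

By the characterization in [1, §4], a point $x$ with support $S$ and gradient $g\neq0$ is stationary for all of $\mathcal D$ exactly when
$$|S|=s,\qquad g_S=0,\qquad \sigma_{il}|g_l|\le|x_i|\quad(i\in S,\ l\notin S).$$
Given a common stationary point $x\ne x^*$, choose an $s$-set $T$ containing the support of $x^*$. Take $v=x-x^*$, $I=S\setminus T$, $J=T\setminus S$ and $K=S\cap T$. Since $v^Tg=\|Av\|^2>0$, we have $g\ne0$ and $J\neq\emptyset$. This is a trap.

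Conversely, a trap has $g\ne0$, so (2.2) forces $v_i\ne0$ on $I$. Let $x$ equal $v$ on $I$, a sufficiently large constant on $K$, and zero elsewhere. Then $x^*=x-v$ lies in $C_s$, and $x$ is a common stationary point. ∎

Exactness has an algorithmic meaning. Suppose that $D\succ A^TA$ for all $D\in\mathcal D$. Then CIWHT decreases $f$ and its limit points are common stationary points [1, §4]. If $\mathcal D$ is exact, the iterates are bounded by Lemma 2.4, so they converge to $x^*$ from every start. If $\mathcal D$ is not exact, some run stays at a wrong point forever. The dictionaries constructed below remain exact when multiplied by $1.1$, so strict majorization costs nothing.

## 3. Restricted Isometries

Throughout this section, $A$ has unit columns and $\delta_{2s}\le1/48$.

**Theorem 3.1.** *We have $N(A,s)\le(n/s)^2$. There are absolute constants $c,C>0$ such that, if $s^7\ge Cm^6$, then also*
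$$N(A,s)\ge c\,(s/m)^6\,(n/s)^2 .$$

For example, if $m=O(s\log(en/s))$, the two bounds differ by a factor $O(\log^6(en/s))$.

### 3.1 Construction of an Exact Dictionary

**Lemma 3.2.** *A trap of order $k$ satisfies $g_J\ne0$ and*
$$\|v_I\|\le2\min\{\delta_{2s},\ \delta_{2k}+\delta_{2s}^2\}\,\|g_J\|.$$

*Proof.* From $\frac12\|v\|^2\le v^Tg=v_J^Tg_J$ we get $\|v\|\le2\|g_J\|$. The vectors $v$ and $(\mathrm{Id}-A^TA)v$ agree on $I\cup K$, so $\|v_{I\cup K}\|\le\delta_{2s}\|v\|$. Splitting $v$ into its parts on $I\cup J$ and on $K$ gives
$$\|v_I\|\le\delta_{2k}\|v_{I\cup J}\|+\delta_{2s}\|v_K\|\le(\delta_{2k}+\delta_{2s}^2)\|v\|.\qquad∎$$

If $\|A_U\|^2\le1/(2\theta)$, let $D(U,\theta)$ be the diagonal matrix with entries $1/\theta$ on $U$ and $2\|A\|^2$ elsewhere. It is a DSM because
$$\|Av\|^2\le2\|A_Uv_U\|^2+2\|A_{U^c}v_{U^c}\|^2 .$$
Any dictionary containing it has $\sigma_{ij}\ge\theta$ for all $i,j\in U$.

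We use the following result [8, Corollary 1.5]. If $\sum_iu_iu_i^T=\mathrm{Id}$ and $\|u_i\|^2\le\alpha$, then for each $r\geq1$ the indices can be partitioned into $r$ parts $U$, each with
$$\Big\|\sum_{i\in U}u_iu_i^T\Big\|\le(r^{-1/2}+\alpha^{1/2})^2.$$
The same holds when $\sum_iu_iu_i^T\preceq\mathrm{Id}$, by adjoining short vectors.

**Lemma 3.3.** *For $0<\theta\le1/16$ there is a dictionary of size at most $\max\{1,136\,\theta^2\|A\|^4\}$ with $\sigma_{ij}\ge\theta$ for all $i,j$.*

*Proof.* If $\theta\|A\|^2\le1$, use the single matrix $\|A\|^2\mathrm{Id}$. Otherwise put $r=\lceil16\theta\|A\|^2\rceil$ and apply the partition theorem to the vectors $a_i/\|A\|$. Each part satisfies
$$\|A_U\|^2\le(\|A\|/\sqrt r+1)^2\le1/(4\theta).$$
Take $D(U\cup U',\theta)$ for every two parts $U,U'$. There are $\binom r2\le136\,\theta^2\|A\|^4$ of these matrices. ∎

*Proof of the upper bound in Theorem 3.1.* If all $\sigma_{ij}\ge\theta$, then every trap satisfies
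$$\|v_I\|\ge\theta\sqrt k\,\|g_J\|_\infty\ge\theta\|g_J\|. \tag{3.1}$$
For $\theta=1/16$ this contradicts Lemma 3.2. Therefore
$$N(A,s)\le\max\{1,\tfrac{17}{32}\|A\|^4\}. \tag{3.2}$$
Splitting the columns into groups of size at most $2s$ gives $\|A\|^2\le\frac{49}{48}\lceil n/(2s)\rceil\le\frac{49}{48}\,n/s$, and the bound follows. ∎

### 3.2 Traps of Order One

For the lower bound we show that many pairs $(i,j)$ need a large $\sigma_{ij}$, even though $a_i$ and $a_j$ are nearly orthogonal. The reason is that the correct coordinates $K$ can be chosen so that projecting them out correlates the two columns.

For $|W|\le2s$ and $j\in W$, put
$$G^W=(A_W^TA_W)^{-1},\qquad d_j^W=A_WG^We_j .$$
Then $\|G^W-\mathrm{Id}\|\le1/47$, $A_W^Td_j^W=e_j$ and $\|d_j^W\|^2=G^W_{jj}$. If $W'=W\cup F$ is a disjoint union of size at most $2s$, block inversion gives
$$G^{W'}_{ij}=G^W_{ij}+(A_F^Td_i^W)^T\,G^{W'}_{FF}\,(A_F^Td_j^W)\qquad(i,j\in W). \tag{3.3}$$

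**Lemma 3.4.** *Let $\mathcal D$ be exact, let $|W|=s+1$, and let $i,j\in W$ be distinct. If*
$$\max_{l\notin W}|a_l^Td_j^W|\le\theta\le|G^W_{ij}|,$$
*then $\sigma_{ij}>\theta$.*

*Proof.* Take $v=G^We_j$, extended by zero, with $I=\{i\}$, $J=\{j\}$ and $K=W\setminus\{i,j\}$. Then $g_W=e_j$, and $\sigma_{il}|g_l|\le\theta\le|v_i|$ for $l\notin W$. If $\sigma_{ij}\le\theta$, this would be a trap. ∎

The next lemma supplies the first inequality required in Lemma 3.4.

**Lemma 3.5.** *Let $Q\subseteq W$, $k\ge1$ and $|W|+k\le2s$. There is a set $W'\supset W$ of size $|W|+k$ such that*
$$|a_l^Td_j^{W'}|\le\sqrt{|Q|/k}\qquad(j\in Q,\ l\notin W').$$

*Proof.* Choose $W'$ to maximize $\sum_{j\in Q}G^{W'}_{jj}$. The number $G^{W'}_{jj}$ is the maximum of $2v_j-\|Av\|^2$ over vectors supported in $W'$, attained at $v^j=G^{W'}e_j$. Since $\|G^{W'}-\mathrm{Id}\|\le1/47$, some $p\in W'\setminus W$ has
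$$\sum_{j\in Q}(v^j_p)^2\le|Q|/(47^2k).$$
Fix $l\notin W'$ and write $y_j=a_l^Td_j^{W'}$. Replacing $v^j$ by $v^j-v^j_pe_p-\frac12y_je_l$ changes its objective value by
$$y_j^2-\|v^j_pa_p+\tfrac12y_ja_l\|^2\ge\tfrac12y_j^2-2(v^j_p)^2 .$$
All the new vectors are supported in $(W'\setminus\{p\})\cup\{l\}$. Maximality gives $\sum_jy_j^2\le4\sum_j(v^j_p)^2\le|Q|/k$. ∎

*Proof of the lower bound in Theorem 3.1.* Put $\beta=s/m\le1/2$. We must show that an exact dictionary has size $N\ge cR^2\beta^4$, so we may assume $R\beta^2\ge1280$. Set
$$\theta=\beta/128,\qquad k=\lceil\theta^{-2}\rceil,\qquad q=\lceil64/(\beta\theta^2)\rceil,\qquad t=\lceil s/2\rceil .$$
The hypothesis reads $s\ge C\beta^{-6}$. For large $C$ it gives $k,q\le s/8$ and $4kq/s\le\beta/256$.

Let $P$ be the orthogonal projector onto the range of $A^T$. The set $H=\{j:P_{jj}\le2/R\}$ has at least $n/2$ elements, since $\operatorname{tr}P\le m$. Fix any $q$-set $Q\subseteq H$. By Lemma 3.5, it extends to a set $W$ of size $s+1-t-k\ge q+s/4$ such that the vectors $u^j=A^Td_j^W$ satisfy
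$$(u^j_l)^2\le4q/s\qquad(j\in Q,\ l\notin W). \tag{3.4}$$

*Step 1: each $u^j$ has many entries of moderate size.* We have $1=e_j^TPu^j\le P_{jj}^{1/2}\|u^j\|$, so $\|u^j\|^2\ge R/2$. By restricted isometry, any $2s$ entries of $u^j$ have squared sum less than $2$.

Discard the entries in $W$, the $s$ largest entries in magnitude outside $W$, and all entries with square below $1/(8m)$. The remaining squares lie in $[1/(8m),\,2/s]$ and sum to at least $R/2-2-R/8\ge R/4$. We can therefore choose a set $V_j$ of exactly $\nu=\lceil\beta n/8\rceil$ remaining indices.

*Step 2: many of these sets overlap.* Cauchy–Schwarz gives $\sum_{i,j\in Q}|V_i\cap V_j|\ge q^2\nu^2/n$. Each term is at most $\nu$, so at least $q^2\nu/(2n)\ge\beta q^2/16$ ordered pairs satisfy
$$|V_i\cap V_j|\ge\nu^2/(2n)\ge\beta^2n/128. \tag{3.5}$$
Each row of $G^W$ has squared norm at most $2$. Thus at most $2q/\theta^2\le\beta q^2/32$ pairs in $Q\times Q$ have $|G^W_{ij}|>\theta$, and these include the diagonal pairs. At least $\beta q^2/32$ pairs $i\ne j$ therefore satisfy both (3.5) and $|G^W_{ij}|\le\theta$.

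*Step 3: each such pair has $\sigma_{ij}>\theta$.* On $V_i\cap V_j$ the ratio $|u^i_l/u^j_l|$ lies in $[\sqrt\beta/4,\,4/\sqrt\beta]$. Split this set into at most $10/\beta$ classes, on each of which $u^i_l/u^j_l$ has constant sign and varies by at most a factor of two. One class has at least $\beta^3n/1280\ge s$ elements. A $t$-subset $U$ of that class satisfies
$$|\langle u^i_U,u^j_U\rangle|\ge\tfrac12\|u^i_U\|\|u^j_U\|,\qquad \|u^i_U\|^2,\ \|u^j_U\|^2\ge\beta/16 .$$
Apply Lemma 3.5 to $\{j\}\subset W\cup U$. It gives $W'=W\cup U\cup E$, with $|E|=k$ and $|W'|=s+1$, such that $|a_l^Td_j^{W'}|\le\theta$ for $l\notin W'$.

By (3.4), $\|u^i_E\|^2\le\beta/256\le\|u^i_U\|^2/16$, and likewise for $j$. Formula (3.3) with $F=U\cup E$ now yields
$$|G^{W'}_{ij}-G^W_{ij}|\ge\Big(\frac12-\frac1{16}-\frac1{47}\cdot\frac{17}{16}\Big)\|u^i_U\|\|u^j_U\|\ge\frac\beta{64}=2\theta .$$
Hence $|G^{W'}_{ij}|\ge\theta$, and Lemma 3.4 gives $\sigma_{ij}>\theta$.

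Averaging over $Q$, at least a fraction $\beta/32$ of the ordered pairs of distinct elements of $H$ have $\sigma_{ij}>\theta$. By (2.1), $Nm^2\ge c\beta^3n^2$, which implies the claim. ∎

## 4. A Lower Bound for Arbitrary Matrices

In this section we assume only that $A$ has unit columns, that $m<n$, and that $\mathcal D$ is an exact dictionary of size $N$. We use the absence of traps of order $s$.

**Lemma 4.1.** *Let $|J|\le s$ and $|\xi_j|\le w_j^{-1/2}$ for $j\in J$. There is $r\in\mathbb R^m$ with $A_J^Tr=\xi$ and $|a_l^Tr|\le2\sqrt{w_l}$ for all $l\notin J$.*

*Proof.* Extending $\xi$ by zeros, assume $|J|=s$. Put $\gamma_l=\min\{4w_l,1\}$ and minimize
$$\|Av\|^2-2\xi^Tv_J+\sum_{i\in I}\gamma_i$$
over sets $I\subseteq J^c$ with $|I|\le s$ and vectors $v$ supported in $I\cup J$. A minimizer exists by Lemma 2.4. For it, $g=A^TAv$ satisfies $g_J=\xi$ and $g_I=0$.

If $|I|<s$, inserting an index $l\notin I\cup J$ cannot lower the objective, so $g_l^2\le\gamma_l\le4w_l$. Then $r=Av$ proves the lemma. It remains to show that $|I|=s$ would give a trap.

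Let $i\in I$. Deleting $i$ cannot lower the objective, so $v_i^2\ge\gamma_i\ge w_i$. Hence $\sigma_{ij}|g_j|\le\sqrt{w_i}\le|v_i|$ for $j\in J$. For $l\notin I\cup J$, exchanging $i$ for $l$ gives
$$0\le2\tau g_l+\|\tau a_l-v_ia_i\|^2+\gamma_l-\gamma_i\qquad(\tau\in\mathbb R). \tag{4.1}$$

*Case 1: $\gamma_l\le\gamma_i$.* For every DSM $D$, the squared norm in (4.1) is at most $D_{ll}\tau^2+D_{ii}v_i^2$. Minimizing over $\tau$ gives $g_l^2\le D_{ii}D_{ll}v_i^2$, and so $\sigma_{il}|g_l|\le|v_i|$.

*Case 2: $\gamma_l>\gamma_i$.* Then $\gamma_i=4w_i<1$. Put $y=|v_i|/\sqrt{\gamma_i}\ge1$, so that $v_i^2+1-\gamma_i\le y^2$. Taking $\tau=\pm y$ in (4.1) gives
$$2y|g_l|\le(y+|v_i|)^2+1-\gamma_i\le4y^2.$$
Thus $|g_l|\le2y=|v_i|/\sqrt{w_i}$, and again $\sigma_{il}|g_l|\le|v_i|$.

So (2.2) holds with $K=\emptyset$, contradicting exactness. ∎

**Proposition 4.2.** $\ 4N^2m^3n\ge s(n-m)^3$.

*Proof.* Partition the indices into $\lceil n/s\rceil$ blocks of size at most $s$. For a block $J$ and signs $\epsilon\in\{\pm1\}^J$, let $r(\epsilon)$ be given by Lemma 4.1 with $\xi_j=\epsilon_jw_j^{-1/2}$. Averaging over the signs, define
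$$M_{lj}=\mathbb E[\epsilon_j\,a_l^Tr(\epsilon)]\qquad(j\in J,\ 1\le l\le n).$$
The block $M_{JJ}$ is diagonal, with entries $w_j^{-1/2}$. For $l\notin J$, Bessel's inequality gives $\sum_{j\in J}M_{lj}^2\le4w_l$. By (2.1), the off-diagonal part $O$ of $M$ satisfies $\|O\|_F^2\le4Nmn/s$.

The columns of $M$ lie in the range of $A^T$. If $P$ is the orthogonal projector onto that range, then $\operatorname{tr}((\mathrm{Id}-P)M)=0$. With $p_j=1-P_{jj}\in[0,1]$, this gives
$$\sum_jp_jw_j^{-1/2}=\operatorname{tr}(PO)\le\sqrt m\,\|O\|_F .$$
By Hölder's inequality,
$$(n-m)^3\le\Big(\sum_jp_j\Big)^3\le\Big(\sum_jp_jw_j^{-1/2}\Big)^2\sum_jw_j\le\frac{4N^2m^3n}{s}.\qquad∎$$

## 5. Gaussian Matrices

Let $Z$ have independent columns $z_l\sim\mathcal N(0,\mathrm{Id}_m)$, and let $a_l=z_l/\|z_l\|$. This is the ensemble used in the experiments of [1]. Define
$$\Psi=1+\frac{n\sqrt s}{m^{3/2}}+\frac{n^2}{m^3}+\frac{n^2s^2}{m^4},\qquad \Delta=\sqrt{\frac{s\log(en/s)}m}.$$

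**Theorem 5.1.** *For every $\varepsilon>0$ there are $c,C>0$ with the following property. Suppose that $s\ge\log n$ and*
$$C\max\{s\log(en/s),\ \log^5n\}\le m\le n/2. \tag{5.1}$$
*Then, with probability at least $1-\varepsilon$:*

1. *$c\,\Psi/\log^3n\le N(A,s)\le C\,\Psi\log^4n$.*
2. *If $\Delta^4\ge C\log n/m$, then $c\,\Delta^4R^2\le N(A,s)\le CR^2$.*

*In particular, $N(A,s)=\Theta((n/m)^2)$ when (5.1) holds and $m=\Theta(s\log(en/s))$.*

Every term of $\Psi$ is needed. For instance, if $s=n^{1/5}$ and $m=n^\alpha$, then $N(A,s)=n^{\chi+o(1)}$ with the following exponents.

| $\alpha$ | $(\frac15,\frac25]$ | $[\frac25,\frac35]$ | $[\frac35,\frac{11}{15}]$ | $[\frac{11}{15},1)$ |
|---|---|---|---|---|
| $\chi$ | $\frac{12}5-4\alpha$ | $2-3\alpha$ | $\frac{11}{10}-\frac32\alpha$ | $0$ |
| Order of the traps giving the lower bound | $1$ | $\lceil\log n\rceil$ | $s$ | none |

The constant in (5.1) is chosen last. Thus $n$, $n/s$, $1/\Delta$ and $m/\log^5n$ may be assumed as large as needed. Terms $o(1)$ tend to zero as $n\to\infty$, uniformly in the other parameters.

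For a fixed $U$, the singular values of $Z_U$ lie within $\sqrt{|U|}+y$ of $\sqrt m$ with probability at least $1-2e^{-y^2/2}$ [6, Chapter 9]. Union bounds give an absolute constant $\kappa$ such that, with $\mu=\kappa\sqrt{\log n/m}$, the following hold with probability $1-o(1)$:
$$\big|\|z_l\|/\sqrt m-1\big|\le\mu,\qquad|a_i^Ta_l|\le\mu\qquad(i\ne l), \tag{5.2}$$
$$\|A\|^2\le\kappa R,\qquad\delta_{2k}\le\kappa\sqrt{k\log(en/k)/m}\qquad(1\le k\le s). \tag{5.3}$$
On this event $\delta_{2s}\le1/48$, and (3.2) gives $N(A,s)\le CR^2$.

### 5.1 A Multiscale Dictionary

A trap of order $k$ must satisfy (2.2) on all $k^2$ pairs of $I\times J$. Large values of $\sigma_{ij}$ are therefore needed only on enough pairs to meet every such product set.

**Proposition 5.2.** *With probability $1-o(1)$, $N(A,s)\le C\,\Psi\log^4n$.*

*Proof.* Put $\theta_q=30\kappa\sqrt{q/m}\,\log n$. If $\theta_s>1/64$, then $R^2\le C\Psi\log^4n$ and we are done. Assume $\theta_s\le1/64$.

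*The sets.* For each power of two $q\le s$, put
$$\rho=\min\{1,\ 1/(16R\theta_q)\},\qquad q'=\min\{q,\lfloor1/\rho\rfloor\}.$$
Form a random set from two independent samples, each consisting of $\lfloor\rho n/2\rfloor\ge\rho n/4$ independent uniform indices. One sample meets a given $q'$-set with probability at least $1-e^{-q'\rho/4}\ge q'\rho/8$. So the random set meets both of two given $q'$-sets with probability at least $(q'\rho)^2/64$.

There are at most $n^{2q'}$ pairs of $q'$-sets. By a union bound, there is a family $\mathcal U_q$ of at most $\lceil129\log n/(q'\rho^2)\rceil$ sets, each of size at most $m/(16\theta_q)$, such that any two $q$-sets are both met by a single member. Since $1/q'\le1/q+2\rho$,
$$|\mathcal U_q|\le C\,(1+R\theta_q+R^2\theta_q^2/q)\log n.$$
Summing over the powers of two gives $\sum_q|\mathcal U_q|\le C\Psi\log^4n$.

*The dictionary.* These families do not depend on $Z$, and their total size is polynomial in $n$. With probability $1-o(1)$, every $U\in\mathcal U_q$ therefore satisfies
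$$\|A_U\|^2\le\frac2m\big(2\sqrt m+\sqrt{|U|}\big)^2\le16+\frac{4|U|}m\le\frac1{2\theta_q}.$$
Take all the matrices $D(U,\theta_q)$. Add the dictionary of Lemma 3.3 with $\theta=5\kappa^2\Delta^2$, which has at most $1+CR^2\Delta^4\le C\Psi\log^2n$ members.

*Exactness.* Suppose there is a trap of order $k$. By (3.1),
$$\|v_I\|\ge5\delta_{2s}^2\|g_J\|. \tag{5.4}$$
Let $y$ be the $\lceil k/2\rceil$-th smallest magnitude in $v_I$, so that $\|v_I\|^2\ge ky^2/2$. Let $g_{(p)}$ be the $p$-th largest magnitude in $g_J$.

For $p\le k$, choose a power of two $q$ with $p/4<q\le\lceil p/2\rceil$. Some member of $\mathcal U_q$ meets both the positions of the $q$ smallest magnitudes in $v_I$ and those of the $q$ largest in $g_J$. By (2.2), $\theta_qg_{(p)}\le y$. Hence
$$\|g_J\|^2\le\sum_{p\le k}\frac{4my^2}{900\kappa^2p\log^2n}\le\frac{16m\|v_I\|^2}{900\kappa^2k\log n}.$$
Since $\delta_{2k}^2\le2\kappa^2k\log n/m$, we obtain $\|v_I\|\ge5\delta_{2k}\|g_J\|$. The average of this inequality and (5.4) contradicts Lemma 3.2. ∎

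### 5.2 Traps of Order One

Independence gives a sharper form of the bound in Section 3.2, valid in a wider range.

**Proposition 5.3.** *If $\Delta^4\ge C\log n/m$, then $N(A,s)\ge c\,\Delta^4R^2$ with probability $1-o(1)$.*

*Proof.* Fix $W=\{i,j\}$ and put $d_\pm=d_i^W\pm d_j^W$. These two vectors are orthogonal, and $\|d_\pm\|^2=2/(1\pm a_i^Ta_j)$. Given $z_i$ and $z_j$, the variables
$$\zeta_l^\pm=z_l^Td_\pm/\|d_\pm\|\qquad(l\notin W)$$
are independent standard normals. Let $U$ index the $s-1$ largest values of $|\zeta_l^+|$, and put $W'=W\cup U$. Call the pair *good* if
$$\min_{l\in U}(\zeta^+_l)^2\ge\log(en/s),\qquad\sum_{l\in U}(\zeta_l^-)^2\le2s,\qquad\max_{l\notin W'}|z_l^Td_j^{W'}|\le4\sqrt{\log n}\,\|d_j^{W'}\|.$$

Each condition holds with probability $1-o(1)$. For the first, the number of indices exceeding the threshold is binomial with mean at least $2s$. For the second, $U$ is independent of $\zeta^-$. For the third, condition on $\zeta^+$ and on the columns in $W'$. This fixes $d_j^{W'}$, while the components of the other columns orthogonal to $d_+$ remain standard Gaussian. With probability $1-O(1/n)$, the components along and orthogonal to $d_+$ each contribute at most $2\sqrt{\log n}\,\|d_j^{W'}\|$ for all $l$.

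By Markov's inequality, at least half of all pairs are good with probability $1-o(1)$. For a good pair, (3.3), polarization and (5.2)–(5.3) give
$$G^{W'}_{ij}\ge-2\mu+\tfrac15\|A_U^Td_+\|^2-\tfrac13\|A_U^Td_-\|^2\ge-2\mu+c\Delta^2-Cs/m .$$
Since $n/s$ and $\Delta^2/\mu$ are large, this is at least $c'\Delta^2$ for an absolute $c'>0$. Also $|a_l^Td_j^{W'}|\le C\mu\le c'\Delta^2$ for $l\notin W'$.

By Lemma 3.4, every exact dictionary has $\sigma_{ij}>c'\Delta^2$ on every good pair. The result follows from (2.1). ∎

### 5.3 Traps of Logarithmic Order

A dictionary that depends on $A$ can concentrate on the few pairs of unusually correlated columns. We next construct traps whose pairs $(i,j)$ are well spread out even after $A$ is revealed.

**Proposition 5.4.** *With probability at least $1-\varepsilon/2-o(1)$, $N(A,s)\ge c\,n^2/(m^3\log^2n)$.*

*Proof.* Let $k=\lceil\log n\rceil\le s$.

*Step 1: reduction to $s=k$.* Fix a set $K_0$ of $s-k$ indices. Project the other columns of $Z$ onto the orthogonal complement of the range of $Z_{K_0}$. In an orthonormal basis of that complement, they form a standard Gaussian matrix $B$ of size $(m-s+k)\times(n-s+k)$.

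A dictionary for $Z$ restricts to a dictionary for $B$. A trap for $B$ at sparsity $k$ extends to a trap for $Z$ at sparsity $s$: add $K_0$ to $K$ and choose $v_{K_0}$ so that $Z_{K_0}^TZv=0$. Hence $N(Z,s)\ge N(B,k)$.

The dimensions have changed by at most a factor of two. We may therefore assume $s=k$ and $\log n\le k\le2\log n$. Of the estimates above, only (5.2) will be used.

*Step 2: good supports.* Let $\zeta$ be standard normal, and define $t$ by $\mathbb P(|\zeta|\ge t)=4k/n$. Then $c\sqrt{\log n}\le t\le2\sqrt{\log n}$. By (5.1),
$$4k\mu\sqrt{\log n}\le1/t. \tag{5.5}$$
For a $k$-set $J$, put $b_J=k^{-1/2}\sum_{j\in J}z_j$ and $y_l(J)=a_l^Tb_J$. Call $J$ *good* if $|y_l(J)|\le2\sqrt{\log n}$ for all $l\notin J$, and $|y_l(J)|\ge t-1/t$ for more than $k$ indices $l\notin J$.

A fixed $J$ is good with probability $1-o(1)$. The first condition holds because each $y_l(J)$ with $l\notin J$ is standard normal. For the second, write $y_l(J)=\zeta_l\|b_J\|/\|z_l\|$, where the $\zeta_l=z_l^Tb_J/\|b_J\|$ are independent standard normals. The number with $|\zeta_l|\ge t$ is binomial with mean at least $3k$. All the ratios $\|b_J\|/\|z_l\|$ are at least $1-2\mu\ge1-t^{-2}$ with probability $1-o(1)$.

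Thus at least half of all $k$-sets are good with probability $1-o(1)$.

*Step 3: each good support forces a large $\sigma_{ij}$.* Assume (5.2), and fix an exact dictionary of size $N$ and a good set $J$. Minimize $\|Ax-b_J\|$ over $k$-sets $I\subseteq J^c$ and vectors $x$ supported in $I$. Put $g=A^T(Ax-b_J)$, so that $g_I=0$.

For $i\in I$ and $l\notin I\cup J$, optimality gives $0\le2\tau g_l+\|\tau a_l-x_ia_i\|^2$ for all $\tau$. Bounding the squared norm first with a DSM and then with (5.2), we get
$$\sigma_{il}|g_l|\le|x_i|,\qquad|g_l|\le(1+\mu)|x_i|. \tag{5.6}$$
Since $b_J$ lies in the range of $A_J$ and there is no trap, some $i\in I$ and $j\in J$ must satisfy $\sigma_{ij}|g_j|>|x_i|$.

From $g_I=0$ we get $\|x\|_\infty\le2\sqrt{\log n}+k\mu\|x\|_\infty$, so $\|x\|_\infty\le4\sqrt{\log n}$. By (5.5),
$$|x_i-y_i(J)|\le1/t\quad(i\in I),\qquad|g_l+y_l(J)|\le1/t\quad(l\notin I).$$
As $J$ is good, some $l\notin I\cup J$ has $|g_l|\ge t-2/t$. By (5.6), every $i\in I$ then has $|x_i|\ge t-3/t\ge t/2$ and $|y_i(J)|\ge t-4/t$. For $j\in J$, (5.2) gives $|y_j(J)|\le2\sqrt{m/k}$, and so $|g_j|\le3\sqrt{m/k}$. Consequently
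$$\sum_{j\in J}\sum_{i\notin J}\sigma_{ij}\,\mathbf 1\{|y_i(J)|\ge t-4/t\}\ge\frac t6\sqrt{\frac km}. \tag{5.7}$$

*Step 4: these pairs are spread out.* Among the $k$-sets $J$ that contain $j$ and omit $i$, let $\pi_{ij}$ be the fraction with $|y_i(J)|\ge t-4/t$. This number does not depend on the dictionary. Put $p=\mathbb P(|\zeta|\ge t-4/t)$. The usual Gaussian tail estimates give $1/n\le p\le Ck/n$.

For two such sets $J,J'$, the variables $y_i(J)$ and $y_i(J')$ are jointly normal with unit variances and correlation $\varrho=|J\cap J'|/k$. Gaussian hypercontractivity [11, Chapter 11] states that
$$\mathbb E[\phi(\zeta)\phi(\zeta')]\le(\mathbb E|\phi(\zeta)|^{1+\varrho})^{2/(1+\varrho)}$$
for $\varrho$-correlated standard normals. So both variables exceed the threshold in magnitude with probability at most
$$p^{2/(1+\varrho)}\le p^2n^{2\varrho}\le p^2e^{2|J\cap J'|}.$$
For independent uniform choices of $J$ and $J'$, we have $\mathbb P(|J\cap J'|\ge1+r)\le(2k^2/n)^r$. Hence $\mathbb E\pi_{ij}^2\le Cp^2$. By Markov's inequality, $\sum_{i\ne j}\pi_{ij}^2\le Ck^2$ with probability at least $1-\varepsilon/2$, where $C$ now depends on $\varepsilon$.

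Finally, average the left side of (5.7) over all $J$. Cauchy–Schwarz and (2.1) give
$$\frac t{12}\sqrt{\frac km}\le\frac kn\sum_{i\ne j}\sigma_{ij}\pi_{ij}\le\frac{Ck^2m\sqrt N}n .$$
Since $t^2$ and $k$ are both of order $\log n$, the proposition follows. ∎

*Proof of Theorem 5.1.* Part 2 follows from (3.2), (5.3) and Proposition 5.3. The upper bound in part 1 is Proposition 5.2.

For the lower bound, $N(A,s)\ge1$ by definition. Proposition 4.2 gives the term $n\sqrt s/m^{3/2}$, and Proposition 5.4 gives the term $n^2/m^3$. If $\Delta^4\ge C\log n/m$, Proposition 5.3 gives the term $n^2s^2/m^4$. Otherwise $n^2s^2/m^4\le Cn^2\log n/m^3$, and Proposition 5.4 gives this term with a loss of $\log^3n$. ∎

## 6. Conclusion

Finitely many diagonal majorizers make CIWHT a globally convergent recovery method for every matrix with unit columns and $\delta_{2s}\le1/48$. Near the optimal sampling rate, the number required is essentially the square of the undersampling ratio, however the majorizers are computed. For Gaussian matrices in the range of Theorem 5.1, the number of measurements that is necessary and sufficient with $N$ majorizers is
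$$s+\Big(\frac{n^2s}{N^2}\Big)^{1/3}+\Big(\frac{n^2}{N}\Big)^{1/3}+\Big(\frac{n^2s^2}{N}\Big)^{1/4}$$
up to logarithmic factors.

These results concern all signals and all starting points. They do not limit the line searches and restarts of [1, §6], which may use matrices that do not majorize $A^TA$. We have not determined the exact logarithmic factors at intermediate sampling rates, or whether the quadratic lower bound holds without restricted isometry.

## Appendix A. Separable Bregman Kernels

Let $h(x)=\sum_ih_i(x_i)$ be continuously differentiable on $\mathbb R^n$, with $h-f$ convex. The relative smoothness constant is absorbed into $h$. Write
$$D_h(y,x)=h(y)-h(x)-\nabla h(x)^T(y-x).$$
A point $x\in C_s$ is *Bregman stationary* if $y=x$ minimizes $\nabla f(x)^T(y-x)+D_h(y,x)$ over $C_s$.

**Lemma A.1.** *There is a DSM $D$, independent of $b$, such that every $D$-stationary point is Bregman stationary for $h$.*

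*Proof.* Each $h_i'$ is nondecreasing. For $\tau>0$ define
$$\lambda_i(\tau)=\inf_u\frac{h_i'(u+\tau)-h_i'(u)}\tau,\qquad D_{ii}=\inf_{\tau>0}\lambda_i(\tau).$$
Then $h_i(u)-\frac12D_{ii}u^2$ is convex, so $D_h(y,x)\ge\frac12(y-x)^TD(y-x)$. This gives the implication between the two stationarity conditions.

It remains to show that $D\succeq A^TA$. Packing intervals of length $\tau$ into $[u,u']$ gives
$$\lambda_i(\tau)\,\tau\lfloor(u'-u)/\tau\rfloor\le h_i'(u')-h_i'(u).$$
Therefore $\lambda_i(\tau)\to D_{ii}$ as $\tau\downarrow0$. Apply the monotonicity of $\nabla(h-f)$ to the points $x$ and $x+\tau v$, and take the infimum over each coordinate of $x$ separately. This yields
$$\sum_{i:\,v_i\ne0}\lambda_i(\tau|v_i|)\,v_i^2\ge\|Av\|^2 .$$
Letting $\tau\downarrow0$ completes the proof. ∎

An exact family of such kernels can thus be replaced by an exact dictionary that is no larger. All the lower bounds above apply to these kernels as well.
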